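# The Query Complexity of Testing Quasi-Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Majewski and Pippenger showed that $O((n/\varepsilon)\log(n/\delta))$ queries suffice to test whether a Boolean function of $n$ arguments is symmetric in the arguments on which it depends. Here $\varepsilon$ is the distance parameter and $\delta$ the error probability. For $n\ge3$, $\varepsilon\le1/8$ and $\delta\le1/3$, we show that the optimal number of queries, with one-sided or two-sided error, is
$$\Theta\bigl(\min\{2^n,\ n+(1/\varepsilon)\log(1/\delta)\}\bigr).$$
We also obtain tight bounds for tests that choose all their queries in advance. For $\delta=1/3$ and $n^{-1/2}\le\varepsilon\le1/8$, the optimal number is then $\Theta(n/(\varepsilon\log(1/\varepsilon)))$, with either kind of error. For smaller $\varepsilon$, we determine it to within a constant factor for two-sided error $1/3$.

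## 1. Introduction

Consider the Boolean function that takes the value $1$ when $w_1x_1+\cdots+w_nx_n$ is divisible by $3$. If each coefficient is $0$ or $1$, this function is *quasi-symmetric*: it ignores some of its arguments and treats the others symmetrically. But if at least three coefficients are $1$ and we raise one of them to $2$, then at least an eighth of the truth-table must be changed to restore quasi-symmetry. An algorithm that examines the function by querying its values must therefore be able to notice a fault in any single coefficient. We shall find how many queries it needs, and how many more it needs if it cannot use early answers to choose later queries.

For $x\in\{0,1\}^n$ and $J\subseteq\{1,\ldots,n\}$, put $|x|_J=\sum_{j\in J}x_j$. The possible values of $|x|_J$ will be called *levels*. We write $(J,g)$ for the function $x\mapsto g(|x|_J)$, where $g:\{0,\ldots,\#J\}\to\{0,1\}$. These functions form the set $\mathcal Q$ of quasi-symmetric functions, so
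$$\#\mathcal Q\le\sum_k\binom nk2^{k+1}=2\cdot3^n.$$
The *dependency set* of a function is the set of arguments on which it depends. For $(J,g)$ it is $J$, unless $g$ is constant.

A function is *$\varepsilon$-far* from $\mathcal Q$ if it differs from each member of $\mathcal Q$ at no fewer than $\varepsilon2^n$ points. A *test* is a randomized algorithm that queries a function $f$, always returns `yes` if $f\in\mathcal Q$, and returns `no` with probability at least $1-\delta$ if $f$ is $\varepsilon$-far from $\mathcal Q$. A *two-sided test* may also err on members of $\mathcal Q$, with probability at most $\delta$. Either kind is *non-adaptive* if it chooses all its queries before receiving any answers. Throughout, $n\ge3$, $0<\varepsilon\le1/8$ and $0<\delta\le1/3$. Queries are counted in the worst case, and logarithms are natural. A bound on queries that exceeds $2^n$ is to be read as $2^n$.

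Majewski and Pippenger [M2] gave a test making $O((n/\varepsilon)\log(n/\delta))$ queries. In Sections 2 and 3, we shall show that the optimal number is
$$\Theta\left(n+\frac1\varepsilon\log\frac1\delta\right).\tag{1.1}$$
The upper bound is achieved with one-sided error and two rounds of queries. The lower bound allows two-sided error and any number of rounds.

In Sections 4 to 6, we shall treat non-adaptive tests. For $\varepsilon\ge n^{-1/2}$, their optimal number of queries, with either kind of error, is
$$\Theta\left(\frac n{\varepsilon\log(1/\varepsilon)}+\frac1\varepsilon\log\frac1\delta\right).\tag{1.2}$$
For $\varepsilon\le n^{-1/2}$, with two-sided error and $\delta=1/3$, it is
$$\Theta\left(\frac{n^{3/2}\sqrt\lambda}{\log n}+\frac1\varepsilon\right),\qquad\text{where }\lambda=\log\frac e{\varepsilon\sqrt n}.\tag{1.3}$$
For example, at $\varepsilon=1/n$ and two-sided error $1/3$, the bound $O(n^2\log n)$ of [M2] becomes $\Theta(n^{3/2}/\sqrt{\log n})$ for one round and $\Theta(n)$ for two or more. We do not determine whether (1.3) can be attained non-adaptively with one-sided error when $n^{-2}<\varepsilon<n^{-1/2}$. Our optimal non-adaptive tests search through $\mathcal Q$, and we make no claim that they run quickly.

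General principles already give some improvement on [M2]. The counting argument of Blumer, Ehrenfeucht, Haussler and Warmuth [B4] yields a non-adaptive test with $O((n+\log(1/\delta))/\varepsilon)$ queries: query uniformly random points, and accept if some member of $\mathcal Q$ fits the answers. We call this the *counting test*. Goldreich, Goldwasser and Ron [G] showed how to test by learning a hypothesis and then checking it. Bshouty and Haddad [B5] have recently used exact learning to obtain bounds additive in $1/\varepsilon$ for many classes.

The learning of quasi-symmetric functions was studied by Blum, Chalasani and Jackson [B3], under the name "embedded symmetric concepts". Hegedüs and Indyk [H] identify the threshold functions among them with $O(n)$ queries in constant parallel time. Section 2 is an elementary application of such ideas. Our contributions are the lower bounds, and the non-adaptive tests that improve on the counting test and meet those bounds. We know of no earlier lower bound for quasi-symmetry that grows with $n$ when $\varepsilon$ and $\delta$ are fixed. By contrast, Blais, Weinstein and Yoshida [B2] showed that symmetry in all but a fixed number of arguments can be tested with a number of queries independent of $n$.

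## 2. Testing in Two Rounds

Let $c^t$ be the point consisting of $t$ ones followed by $n-t$ zeros. We call $c^0,\ldots,c^n$ the *chain*. It meets every level of every set $J$, so if $J$ is known, the values of $(J,g)$ on the chain determine $g$. Let $e_j$ denote the $j$-th unit vector.

*Two-Round Test:* (0) Given $f$, $\varepsilon$ and $\delta$, put $s=\lceil(1/\varepsilon)\log(1/\delta)\rceil$. (1) Query the chain and $s$ independent uniformly random points. (2) If $f$ is constant on the chain, let $h$ be that constant and go to step (5). Otherwise choose the least $i$ with $f(c^{i-1})\ne f(c^i)$. (3) Query $c^{i-1}+e_j$ for each $j>i$, and $c^i-e_j$ for each $j<i$. Put
$$J=\{i\}\cup\{j>i:f(c^{i-1}+e_j)\ne f(c^{i-1})\}\cup\{j<i:f(c^i-e_j)\ne f(c^i)\}.$$
(4) Let $g(t)$ be the value of $f$ at the first point $c$ of the chain with $|c|_J=t$, and put $h=(J,g)$. (5) Return `yes` if $f$ and $h$ agree at the $s$ random points, and `no` otherwise.

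Suppose that $f=(J_0,g_0)$. If $f$ is constant on the chain, it is constant everywhere. Otherwise $i\in J_0$, and $g_0(t)\ne g_0(t+1)$ for $t=|c^{i-1}|_{J_0}$. The change of argument $j$ in step (3) moves between levels $t$ and $t+1$ if $j\in J_0$, and leaves the level unchanged if not. Hence $J=J_0$. In both cases $h=f$, and the answer is `yes`.

For an arbitrary $f$, the function $h$ belongs to $\mathcal Q$ and does not depend on the random points. So if $f$ is $\varepsilon$-far from $\mathcal Q$, the answer is `yes` with probability at most $(1-\varepsilon)^s\le\delta$. This proves the upper bound in (1.1).

*Theorem 2.1:* Quasi-symmetry has a test that makes at most $2n+\lceil(1/\varepsilon)\log(1/\delta)\rceil$ queries, in two rounds.

Making the queries of step (3) for every $i$ in advance gives a non-adaptive test with at most $n^2+1+s$ queries. We shall use this version when $\varepsilon$ is very small.

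## 3. Bounding All Tests from Below

We first need a supply of functions far from $\mathcal Q$. Choose two arguments. Fixing the others in all possible ways partitions the cube into $2^{n-2}$ *squares*. Call a square *bad* for $f$ if $f$ is $1$ at exactly one of its points, and the two free arguments are unequal at that point.

On a bad square, $f$ depends on both free arguments but is not symmetric. The restriction of a quasi-symmetric function to a square is quasi-symmetric. Thus every member of $\mathcal Q$ differs from $f$ somewhere in each bad square.

Call a set $R$ of integers *sparse* if its distinct elements differ by at least $3$. Let $F_{w,R}(x)$ be $1$ if $w\cdot x\in R$, and $0$ otherwise. For $w\in\{0,1\}^n$, this function is quasi-symmetric.

*Lemma 3.1:* Let $R$ be sparse, and let $w\in\{0,1,2\}^n$ have $w_i=2$ and $w_n=1$. Put $S=\sum_{l\ne i,n}w_lx_l$, with $x$ uniformly random. Then $F_{w,R}$ is $\gamma$-far from $\mathcal Q$, where
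$$\gamma=\tfrac14\bigl(\Pr[S+1\in R]+\Pr[S+2\in R]\bigr).$$

*Proof:* On a square with free arguments $i$ and $n$, the values of $w\cdot x$ are $S$, $S+1$, $S+2$ and $S+3$. If either middle value lies in $R$, the other three do not, and the square is bad. ∎

To obtain the term $n$ in (1.1), we use the method of Blais, Brody and Matulef [B1], which turns a test into a communication protocol. In the *disjointness problem*, two players hold $u,v\in\{0,1\}^d$ and must decide whether $u_i=v_i=1$ for some $i$. Even with shared randomness and error probability $1/3$, they must exchange $\Omega(d)$ bits (Kalyanasundaram and Schnitger [K], Razborov [R]).

Take $d=n-2$, $w=(u+v,1,1)$ and $R=3\mathbb Z$. If $u$ and $v$ are disjoint, then $F_{w,R}\in\mathcal Q$. Otherwise some $w_i$ is $2$. The sum $S$ in Lemma 3.1 then contains the term $x_{n-1}$, so it is divisible by $3$ with probability at most $1/2$. Hence $F_{w,R}$ is $1/8$-far from $\mathcal Q$. The players can evaluate $F_{w,R}$ at any point by exchanging their contributions to $w\cdot x$ modulo $3$. A two-sided test with $q$ queries therefore gives a protocol with $O(q)$ bits, and so $q=\Omega(n)$.

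The other term is of a familiar kind: Fischer [F] proves a bound $\Omega(1/\varepsilon)$ for all non-trivial properties. We give a direct argument that includes the dependence on $\delta$.

Put $N=2^{n-2}$ and $a=\lceil\varepsilon2^n\rceil\le N/2$. Starting with the zero function, choose $a$ of the $N$ squares of a fixed partition uniformly at random, and make each bad by changing one value. The resulting function is $\varepsilon$-far from $\mathcal Q$.

Consider a two-sided test with $q\le N/4$ queries, and fix its random choices. Its run on the zero function avoids all the chosen squares with probability at least
$$\prod_{t=0}^{q-1}\left(1-\frac a{N-t}\right)\ge\left(1-\frac{4a}{3N}\right)^q\ge e^{-3aq/N}.$$
When this happens, it gives the same answer for both functions. Averaging over its random choices gives $(1-\delta)e^{-3aq/N}\le\delta$. Since $1-\delta\ge\sqrt\delta$, we obtain $q\ge(N/6a)\log(1/\delta)$. Finally, $N/a\ge\min\{N,1/(8\varepsilon)\}$. Combining the two lower bounds completes the proof of (1.1).

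*Theorem 3.2:* Every two-sided test for quasi-symmetry makes $\Omega(\min\{2^n,\ n+(1/\varepsilon)\log(1/\delta)\})$ queries.

## 4. Bounding Non-Adaptive Tests from Below

We shall show that a non-adaptive test can recover the coefficients of $F_{w,R}$ from a message of small entropy. One-way communication was used to bound non-adaptive tests by Buhrman, García-Soriano, Matsliah and de Wolf [B6], and the last step of our argument is the usual entropy bound for random access codes (see Nayak [N]).

Put $d=\lfloor n/2\rfloor$. For $u\in\{0,1\}^d$, let $w=(u,1,\ldots,1)\in\{0,1\}^n$.

*Lemma 4.1:* Let $m\ge3$. Suppose that for each $u$ there is a random sparse set $R$ such that:

(a) each integer lies in $R$ with probability at most $1/m$;

(b) $F_{w+e_i,R}$ is $\varepsilon$-far from $\mathcal Q$ whenever $u_i=1$.

Then every non-adaptive two-sided test makes $\Omega(nm/\log m)$ queries.

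*Proof:* Choose $u$ uniformly, and then choose $R$. Let $\omega$ denote the independent random choices of the test, which determine its $q$ queries. For each query $x$, record whether $w\cdot x\in R$ and whether $w\cdot x+1\in R$. Call this record $Y$. Given $\omega$, each of its $2q$ bits is $1$ with probability at most $1/m$.

From $Y$ and $\omega$ we can find the answer of the test on $F_{w+e_i,R}$ for every $i\le d$: at a query $x$, use the first bit if $x_i=0$ and the second if $x_i=1$. This function is in $\mathcal Q$ if $u_i=0$, and is $\varepsilon$-far from $\mathcal Q$ if $u_i=1$. Thus we recover each $u_i$ with error probability at most $1/3$. Write $H$ for entropy in bits and $H_2$ for the binary entropy function. Subadditivity and Fano's inequality give
$$d=H(u\mid\omega)\le H(Y\mid\omega)+\sum_{i\le d}H(u_i\mid Y,\omega)\le2qH_2(1/m)+dH_2(1/3).$$
Since $H_2(1/3)<1$ and $H_2(1/m)=O((\log m)/m)$, the lemma follows. ∎

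Here and later we need estimates for $B(k,p;t)=\binom ktp^t(1-p)^{k-t}$, where $k\ge1$, $0\le t\le k$ and $0<p<1$:
$$B(k,p;t)\ge\frac1{\sqrt{2k}}\exp\left(-\frac{k(t/k-p)^2}{p(1-p)}\right),\tag{4.1}$$
$$B(k,1/2;t)=O\bigl(k^{-1/2}e^{-2(t-k/2)^2/k}\bigr)\quad\text{for }k/4\le t\le3k/4,\tag{4.2}$$
$$B(k,p;t)=O(k^{-1/2})\quad\text{for }1/4\le p\le3/4.\tag{4.3}$$
These follow from Stirling's bounds for binomial coefficients [M1, Chapter 10, Lemma 7], since the relative entropy of a coin of bias $r$ from one of bias $p$ lies between $2(r-p)^2$ and $(r-p)^2/(p(1-p))$.

Suppose first that $n^{-1/2}\le\varepsilon\le1/12$. Take $m=\lfloor1/(4\varepsilon)\rfloor$, and let $R$ be a uniformly random residue class modulo $m$. Condition (a) holds. When $u_i=1$, the sum $S$ in Lemma 3.1 for $w+e_i$ has an independent summand consisting of $n-d-1\ge m^2$ fair bits. Use Fourier inversion modulo $m$ and the inequality $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. They show that $S$ lies in each residue class with probability at least
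$$\frac1m\Bigl(1-2\sum_{t\ge1}e^{-\pi^2t^2/2}\Bigr)\ge\frac1{2m}.$$
Thus $\gamma\ge1/(4m)\ge\varepsilon$, and (b) holds. Lemma 4.1 gives the bound $\Omega(n/(\varepsilon\log(1/\varepsilon)))$. For $\varepsilon>1/12$, this bound follows from Theorem 3.2.

Suppose next that $\varepsilon\le n^{-1/2}$, so that $\varepsilon=e^{1-\lambda}/\sqrt n$ with $\lambda\ge1$. If $n$ is bounded or $\varepsilon<n^{-2}$, then $n^{3/2}\sqrt\lambda=O(1/\varepsilon)$, and Theorem 3.2 already gives the lower bound in (1.3). So let $n$ be large and $\varepsilon\ge n^{-2}$, which makes $\lambda=O(\log n)$. If $\lambda\le6$, the preceding paragraph with distance parameter $n^{-1/2}$ gives $\Omega(n^{3/2}\sqrt\lambda/\log n)$.

If $\lambda>6$, take $m=\lfloor\sqrt{n\lambda}/5\rfloor$ and $W=\sum_lw_l$. Let $R=\{r\}$, where $r-\lfloor W/2\rfloor$ is uniform in $\{1,\ldots,m\}$. Again (a) holds. When $u_i=1$, the sum $S$ consists of $k=W-2\ge n/3$ fair bits, and $|r-1-k/2|\le m\le k/2$. By (4.1),
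$$\Pr[S+1\in R]\ge(2n)^{-1/2}e^{-12m^2/n}\ge(2n)^{-1/2}e^{-\lambda/2}\ge4\varepsilon.$$
Thus (b) holds, and Lemma 4.1 gives $\Omega(n^{3/2}\sqrt\lambda/\log n)$. Theorem 3.2 supplies the remaining terms of (1.2) and (1.3).

*Theorem 4.2:* Every non-adaptive two-sided test for quasi-symmetry satisfies the lower bound in (1.2) if $\varepsilon\ge n^{-1/2}$, and the lower bound in (1.3) if $\varepsilon\le n^{-1/2}$.

## 5. Narrowing Down the Dependency Set

The counting test pays for all $2^n$ possible dependency sets. In this section we show that fewer queries suffice to discard almost all of them, after which the rest can be handled cheaply.

Put
$$M=\min\{1/\varepsilon,\sqrt n\},\qquad L=\log M,\qquad\eta=L^{-6},\qquad a=L^4/\sqrt n.$$
We assume that $M$ exceeds a sufficiently large absolute constant. Since $n\ge M^2$, this makes $a$ small. The letter $C$ denotes a sufficiently large absolute constant.

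Let $\mu_p$ be the distribution in which the arguments are independently $1$ with probability $p$, and put $\mu=\mu_{1/2}$. Let $P\subseteq[1/4,3/4]$ be the set of numbers $1/2+j/(4\sqrt n)$, for integers $|j|\le\lceil8L^4\rceil$. Let $D'$ be the equal mixture of the $\mu_p$ for $p\in P$.

*Narrowing Step:* (0) Given $f$, $\delta$, a mixture $D$ of distributions $\mu_p$ with $|p-1/2|\le a$, and a number $\alpha$ with $M^{-9/8}\le\alpha\le M^{-1}$, put
$$s=\left\lceil\frac C\alpha\left(\frac nL+\log\frac1\delta\right)\right\rceil.$$
(1) Query $s$ independent points from $D$. (2) Query $s$ independent points from $D'$. (3) Call a member of $\mathcal Q$ a *survivor* if it agrees with $f$ at all these points.

Suppose that $f$, which need not be quasi-symmetric, takes each of its two values with $D$-probability at least $\alpha$. We shall bound the number of dependency sets of survivors. Say that two sets are *near* if their symmetric difference has fewer than $2\eta n$ elements. The number of sets near a given one is at most
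$$\bigl(e/(2\eta)\bigr)^{2\eta n}\le\exp\bigl(n/(2L^5)\bigr).\tag{5.1}$$

Write each $h\in\mathcal Q$ as $(J,g)$, with $J$ its dependency set, and put $k=\#J$. Call $h$ *small* if $k<\eta n$. The dependency sets of small functions are near the empty set. If $h$ is not small, call a level $t$ *central* if $|t/k-1/2|\le2a$. Such an $h$ is *$b$-thin* if $g$ takes the value $b$ at fewer than $M^{-3/4}\sqrt n$ central levels. It is *thick* if it is neither $0$-thin nor $1$-thin.

We deal first with the thick functions.

*Lemma 5.1:* If $h=(J,g)$ and $h'=(J',g')$ are thick, and $J$ and $J'$ are not near, then $D'(h\ne h')\ge L/M$.

*Proof:* Exchanging the functions if necessary, assume that $T=J\setminus J'$ has at least $\eta n$ elements. For each central level $t$ of $h$, some $p\in P$ has $|t/k-p|\le1/(8\sqrt n)$, and (4.1) then gives $B(k,p;t)\ge1/(2\sqrt n)$. Summing over levels shows that for each value $b$, some $p\in P$ has
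$$\mu_p(h=b)\ge\sigma,\qquad\text{where }\sigma=\frac{M^{-3/4}}{2\,\#P}\le\frac14.$$

The distributions for consecutive elements of $P$ have relative entropy at most $1/3$. By Pinsker's inequality, the corresponding values of $\mu_p(h=1)$ differ by less than $1/2$. These values therefore cannot jump over $[\sigma,1-\sigma]$, and we have seen that they do not all lie on one side of it. Hence for some $p\in P$, the variance of $h$ under $\mu_p$ is at least $\sigma/2$.

Expand $h$ and $h'$ in the orthonormal basis for $\mu_p$ consisting of the products $\prod_{j\in U}\bigl((x_j-p)/\sqrt{p(1-p)}\bigr)$. The coefficient $\hat h(U)$ vanishes unless $U\subseteq J$, and then depends only on $\#U$. Among the subsets of $J$ of any given positive size, a fraction at least $\#T/k\ge\eta$ meet $T$. The coefficients of $h'$ vanish on all sets meeting $T$. By Parseval's identity,
$$\mu_p(h\ne h')\ge\sum_{U\cap T\ne\emptyset}\hat h(U)^2\ge\eta\sum_{U\ne\emptyset}\hat h(U)^2\ge\eta\sigma/2.$$
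(This calculation is akin to the one for the maximal correlation of partial sums; see Dembo, Kagan and Shepp [D].) Dividing by $\#P$ gives $D'(h\ne h')=\Omega(M^{-3/4}L^{-14})$, which exceeds $L/M$. ∎

Two thin functions may be harder to tell apart. For them we use the points at which $f$ takes the value that they seldom take. Let $\nu_b$ be $D$ conditioned on $f=b$. Call a $b$-thin function $h$ *$b$-heavy* if $\nu_b(h=b)\ge M^{-1/8}$.

*Lemma 5.2:* For each $b$, there are fewer than $\lceil2M^{1/8}\rceil$ sets such that the dependency set of every $b$-heavy function is near one of them.

*Proof:* Let $h=(J,g)$ and $h'=(J',g')$ be $b$-thin, with $\#(J\setminus J')\ge\eta n$. Draw $x$ from $\mu_p$, where $|p-1/2|\le a$. By Hoeffding's inequality, each of $|x|_J$ and $|x|_{J'}$ fails to be central with probability at most $2e^{-2\eta na^2}=2e^{-2L^2}$.

By (4.3), the probability that $|x|_{J'}$ is a central level at which $g'=b$ is
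$$O\bigl(M^{-3/4}\sqrt n/\sqrt{\eta n}\bigr)=O(M^{-3/4}L^3).$$
The same bound holds for $|x|_J$ and $g$, even after conditioning on all arguments outside $J\setminus J'$. Multiplying these bounds, adding the non-central cases and averaging over $p$ gives $D(h=h'=b)=O(M^{-3/2}L^6)$. Since $D(f=b)\ge M^{-9/8}$, we obtain
$$\nu_b(h=h'=b)=O(M^{-3/8}L^6)\le M^{-1/3}.$$

Suppose there were $N=\lceil2M^{1/8}\rceil$ functions that are $b$-heavy, no two having near dependency sets. By inclusion and exclusion, the union of their events $h=b$ would have $\nu_b$-probability at least $NM^{-1/8}-N^2M^{-1/3}>1$. So a maximal family of this kind has fewer than $N$ members, and their dependency sets are as required. ∎

We can now account for all survivors. By Lemma 5.1, the probability that some two thick functions survive whose dependency sets are not near is at most $4\cdot9^ne^{-\alpha Ls}$.

For each $b$, Chernoff's bound shows that step (1) finds at least $\alpha s/2$ points with $f=b$, except with probability $e^{-\alpha s/8}$. Given which trials produce them, these points are independent with distribution $\nu_b$. A function that is $b$-thin but not $b$-heavy then agrees with all of them with probability at most $(M^{-1/8})^{\alpha s/2}=e^{-\alpha Ls/16}$.

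The exceptional events have total probability at most
$$4\cdot9^ne^{-\alpha Ls}+2e^{-\alpha s/8}+4\cdot3^ne^{-\alpha Ls/16}\le\delta.$$
Outside them, the dependency set of every survivor is near one of $O(M^{1/8})$ sets: the empty set, the dependency set of one thick survivor, and the sets from Lemma 5.2. Since $n\ge e^{2L}$, the bound (5.1) yields the next lemma.

*Lemma 5.3:* If $f$ takes each value with $D$-probability at least $\alpha$, then with probability at least $1-\delta$, the survivors of the narrowing step have at most $\exp(n/L^5)$ distinct dependency sets.

The remaining sets are handled by counting.

*Eliminating Step:* Given $f$, $\delta$, a bias $p$ and a number $\beta\ge1/n$, query $s=\lceil(C/\beta)(n/L^5+\log(1/\delta))\rceil$ independent points from $\mu_p$.

*Lemma 5.4:* Let $\mathcal K$ be a family of at most $\exp(n/L^5)$ sets, chosen independently of the points of the eliminating step. Suppose that every function $(K,g)$ with $K\in\mathcal K$ differs from $f$ with $\mu_p$-probability at least $\beta$. Then with probability at least $1-\delta$, none of these functions agrees with $f$ at all the points.

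*Proof:* Fix $K$. The levels farther than $\sqrt{n\log n}$ from $p\,\#K$ have total probability at most $2/n^2\le\beta/2$. There are at most $2^{2\sqrt{n\log n}+1}$ ways to define $g$ on the other levels, and each is contradicted by a random point with probability at least $\beta/2$. The failure probability is therefore at most
$$\exp(n/L^5)\,2^{2\sqrt{n\log n}+1}\,e^{-\beta s/2}.$$
This is at most $\delta$, since $L\le\log n$ implies $\sqrt{n\log n}=O(n/L^5)$. ∎

In neither step does the choice of queries depend on any answer, so the two can be performed in the same round.

## 6. Testing in One Round

We begin with the range $\varepsilon\ge n^{-1/2}$, where $M=1/\varepsilon$. If $M$ is below the constant required in Section 5, the counting test attains (1.2). Otherwise we use the following procedure.

*One-Round Test:* (0) Given $f$, $\varepsilon$ and $\delta$, put $\delta'=\delta/2$. (1) Perform the narrowing step with $D=\mu$, $\alpha=\varepsilon$ and error $\delta'$. (2) Perform the eliminating step with $p=1/2$, $\beta=\varepsilon$ and error $\delta'$. (3) Return `yes` if some member of $\mathcal Q$ agrees with all the answers, and `no` otherwise.

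A quasi-symmetric function is always accepted, and when the answer is `no`, the queried points witness that $f\notin\mathcal Q$. Suppose that $f$ is $\varepsilon$-far from $\mathcal Q$. Then it is $\varepsilon$-far from both constants, so Lemma 5.3 applies. Unless the exceptional event of that lemma occurs, Lemma 5.4 applies to the dependency sets of the survivors. The answer is thus `no` with probability at least $1-\delta$. Adding the queries of the two steps gives the upper bound in (1.2).

*Theorem 6.1:* For $\varepsilon\ge n^{-1/2}$, quasi-symmetry has a non-adaptive test, with one-sided error, that makes
$$O\left(\frac n{\varepsilon\log(1/\varepsilon)}+\frac1\varepsilon\log\frac1\delta\right)$$
queries.

We turn to $\varepsilon\le n^{-1/2}$, with two-sided error $\delta=1/3$. If $n$ is bounded or $\varepsilon<n^{-2}$, the non-adaptive test at the end of Section 2 makes $O(1/\varepsilon)$ queries. So let $n$ be large and $\varepsilon\ge n^{-2}$. Then $M=\sqrt n$, $L=\frac12\log n$ and $1\le\lambda\le1+3L$.

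Call a quasi-symmetric function $f=(J,g)$ *substantial* if it takes each value with $\mu$-probability at least $\varepsilon/4$. We shall identify such a function exactly, with probability at least $2/3$. With $k=\#J$, call a level $t$ *ordinary* if $|t-k/2|\le2\sqrt{kL}$. The other levels have total $\mu$-probability at most $2n^{-4}\le\varepsilon/8$. So for substantial $f$ and each $b$, the ordinary levels at which $g=b$ have total $\mu$-probability at least $\varepsilon/8$.

For the narrowing step, let $D$ be the mixture of the $\mu_p$ with $p=1/2+v/\sqrt n$, where $v\in[-L^4,L^4]$ has density proportional to $(\sqrt\lambda+|v|)^{-3/2}$. The integral of this expression over the whole line is $4\lambda^{-1/4}$. Hence on its interval the density is at least $\frac14\lambda^{1/4}(\sqrt\lambda+|v|)^{-3/2}$.

*Lemma 6.2:* There is an absolute constant $0<c_1\le1$ such that, if $f$ is substantial and not small, it takes each value with $D$-probability at least $c_1/\sqrt{n\lambda}$.

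*Proof:* Put $\rho=\sqrt{n/k}\in[1,L^3]$. Let $t=k/2+z\sqrt k$ be an ordinary level, and let $D_t$ and $B_t$ be its probabilities under $D$ and $\mu$.

The interval $|v-z\rho|\le\rho$ lies within $[-L^4,L^4]$. On it we have $|p-t/k|\le1/\sqrt k$, so $B(k,p;t)=\Omega(\rho/\sqrt n)$ by (4.1). On it we also have $\sqrt\lambda+|v|\le2\rho(\sqrt\lambda+|z|)$. Integrating over the interval gives
$$D_t=\Omega\left(\frac{\rho^{1/2}}{\sqrt{n\lambda}}\Bigl(1+\frac{|z|}{\sqrt\lambda}\Bigr)^{-3/2}\right).$$
If $z^2\le\lambda$, this is $\Omega(1/\sqrt{n\lambda})$. If $z^2>\lambda$, then (4.2) gives $B_t/\varepsilon=O(\rho e^{\lambda-2z^2})=O(\rho e^{-z^2})$, and so
$$\min\{1,B_t/\varepsilon\}\le\sqrt{B_t/\varepsilon}=O\bigl(\rho^{1/2}(1+|z|)^{-3/2}\bigr).$$
In both cases $D_t=\Omega(\min\{1,B_t/\varepsilon\}/\sqrt{n\lambda})$. The sum of $\min\{1,B_t/\varepsilon\}$ over the ordinary levels at which $g=b$ is at least $1/8$, and the lemma follows. ∎

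For the eliminating step, let $P^*$ consist of the numbers in $(0,1)$ of the form $1/2+j2^{-l}$, for integers $|j|\le2L$ and $0\le l\le2\log_2n$. Thus $\#P^*=O(L^2)$.

*Lemma 6.3:* There is an absolute constant $c_2>0$ with the following property. If $f=(J,g)$ is substantial, there is a $p\in P^*$ such that every $(K,g')$ with $K\ne J$ differs from $f$ with $\mu_p$-probability at least $c_2/(L\sqrt n)$.

*Proof:* Choose consecutive ordinary levels with $g(t)\ne g(t+1)$, and put $r=(t+1)/(k+1)$. Then $(r-1/2)^2\le4L/(k+1)$. If $k+1\ge64L$, this gives $r\in[1/4,3/4]$. Otherwise we use $r(1-r)\ge1/(2k+2)$. Either way, $r(1-r)\ge1/(128L)$.

If $r=1/2$, take $p=r$. Otherwise $|r-1/2|\ge1/(2n+2)$, so some permitted $l$ satisfies $L\le2^l|r-1/2|<2L$. Rounding $2^l(r-1/2)$ toward zero gives a $p\in P^*$ between $1/2$ and $r$, with $|p-r|\le|r-1/2|/L$. In both cases $(k+1)(p-r)^2/(p(1-p))=O(1)$. By (4.1),
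$$\tau:=\binom{k-1}tp^{t+1}(1-p)^{k-t}=\frac{(t+1)(k-t)}{k(k+1)}B(k+1,p;t+1)=\Omega\left(\frac1{L\sqrt n}\right),$$
since the fraction is at least $r(1-r)$.

If there is an $i\in J\setminus K$, consider the points with $|x|_{J\setminus\{i\}}=t$, paired by complementing $x_i$. If there is none, choose $i\in J$ and $j\in K\setminus J$, and consider the points with $|x|_{J\setminus\{i\}}=t$ and $x_i\ne x_j$, paired by exchanging $x_i$ and $x_j$. On each pair, $f$ takes both values and $(K,g')$ takes only one. In either case, the smaller probabilities from the pairs sum to at least $\tau$. ∎

*One-Round Test for Small Distances:* (0) Given $f$ and $\varepsilon$, query the chain. (1) Perform the narrowing step with the mixture $D$ above, $\alpha=c_1/\sqrt{n\lambda}$ and error $1/6$. (2) For each $p\in P^*$, perform the eliminating step with $\beta=c_2/(L\sqrt n)$ and error $1/6$. (3) Query $\lceil C/\varepsilon\rceil$ independent uniformly random points. (4) Among the members of $\mathcal Q$ that agree with the answers in steps (0) to (2), let $h$ be one with a smallest dependency set. If there are none, return `no`. (5) Return `yes` if one of $0$, $1$ and $h$ differs from $f$ on at most a fraction $\varepsilon/2$ of the points of step (3), and `no` otherwise.

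For large $n$, the values of $\alpha$ and $\beta$ lie in the ranges required in Section 5. The three functions in step (5) are quasi-symmetric and independent of the points of step (3). By Chernoff's bound, a function $\varepsilon$-far from $\mathcal Q$ is therefore rejected with probability at least $2/3$. A quasi-symmetric function that is not substantial differs from a constant on a fraction less than $\varepsilon/4$ of the cube. By the same bound, it is accepted with probability at least $2/3$.

Suppose finally that $f=(J,g)$ is substantial. If $f$ is small, let $\mathcal K$ consist of all sets other than $J$ with fewer than $\eta n$ elements. If not, let $\mathcal K$ consist of the dependency sets, other than $J$, of the survivors of step (1). In either case, the dependency set of $h$ belongs to $\mathcal K\cup\{J\}$.

We have $\#\mathcal K\le\exp(n/L^5)$: in the first case by (5.1), and in the second by Lemmas 6.2 and 5.3, except with probability $1/6$. By Lemmas 6.3 and 5.4, step (2) then excludes all of $\mathcal K$, except with a further probability $1/6$. When it does, $h$ has dependency set $J$ and agrees with $f$ on the chain. Hence $h=f$, and the answer is `yes`.

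The four querying steps make
$$O(n)+O\left(\sqrt{n\lambda}\cdot\frac nL\right)+O\left(L^2\cdot L\sqrt n\cdot\frac n{L^5}\right)+O\left(\frac1\varepsilon\right)$$
queries in all, which gives the upper bound in (1.3).

*Theorem 6.4:* For $\varepsilon\le n^{-1/2}$ and $\delta=1/3$, quasi-symmetry has a non-adaptive two-sided test that makes
$$O\left(\frac{n^{3/2}}{\log n}\sqrt{\log\frac e{\varepsilon\sqrt n}}+\frac1\varepsilon\right)$$
queries.

By Theorem 4.2, the bounds of Theorems 6.1 and 6.4 are optimal to within constant factors.

## 7. References

[B1] E. Blais, J. Brody and K. Matulef, "Property Testing Lower Bounds via Communication Complexity", *Computational Complexity*, 21 (2012) 311–358.

[B2] E. Blais, A. Weinstein and Y. Yoshida, "Partially Symmetric Functions Are Efficiently Isomorphism Testable", *SIAM J. Computing*, 44 (2015) 411–432.

[B3] A. Blum, P. Chalasani and J. Jackson, "On Learning Embedded Symmetric Concepts", *Proc. ACM Conf. on Computational Learning Theory*, 6 (1993) 337–346.

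[B4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Occam's Razor", *Information Processing Letters*, 24 (1987) 377–380.

[B5] N. H. Bshouty and G. Haddad, "Classes Testable with $O(1/\epsilon)$ Queries for $\epsilon$ Below an $n$-Independent Threshold", arXiv:2604.05615, 2026.

[B6] H. Buhrman, D. García-Soriano, A. Matsliah and R. de Wolf, "The Non-Adaptive Query Complexity of Testing $k$-Parities", *Chicago J. Theoretical Computer Science*, 2013.

[D] A. Dembo, A. Kagan and L. A. Shepp, "Remarks on the Maximum Correlation Coefficient", *Bernoulli*, 7 (2001) 343–350.

[F] E. Fischer, "A Basic Lower Bound for Property Testing", arXiv:2403.04999, 2024.

[G] O. Goldreich, S. Goldwasser and D. Ron, "Property Testing and Its Connection to Learning and Approximation", *J. ACM*, 45 (1998) 653–750.

[H] T. Hegedüs and P. Indyk, "On Learning Disjunctions of Zero-One Threshold Functions with Queries", in *Algorithmic Learning Theory*, Lecture Notes in Computer Science, v. 1316, Springer-Verlag, 1997.

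[K] B. Kalyanasundaram and G. Schnitger, "The Probabilistic Communication Complexity of Set Intersection", *SIAM J. Discrete Mathematics*, 5 (1992) 545–557.

[M1] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, 1977.

[M2] K. Majewski and N. Pippenger, "Attribute Estimation and Testing Quasi-Symmetry", arXiv:0708.2105, 2007.

[N] A. Nayak, "Optimal Lower Bounds for Quantum Automata and Random Access Codes", *Proc. IEEE Symp. on Foundations of Computer Science*, 40 (1999) 369–376.

[R] A. A. Razborov, "On the Distributional Complexity of Disjointness", *Theoretical Computer Science*, 106 (1992) 385–390.
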